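\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\TV}{d_{\mathrm{TV}}}

\title{A Short Proof of the Query Lower Bound for Diffusion Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion sampler sees its target only through estimates of the smoothed scores. Xun and Price proved that in dimension $d$, even with polynomially accurate estimates, a sampler with a polynomial query budget must visit $\widetilde\Omega(\sqrt d)$ distinct noise levels. Their proof rests on concentration of an information density and on separate analyses of sparse and dense random codebooks.

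We give a shorter proof of their theorem in its full quantitative form. The codewords are uniform in the cube, and the oracle is a single Euclidean projection that is accurate by construction. One moment inequality handles sparse and dense codebooks together, and the factor $\sqrt d$ comes from log-concavity. No concentration estimate is needed.
\end{abstract}

\section{Introduction}

Diffusion models turn noise into data by evaluating a learned score at a sequence of noise levels \cite{HJA20,SSK21}. Every evaluation runs a large network, so the number of evaluations is the natural measure of cost.

The worst-case dependence of this cost on the dimension is now known. For general targets, $\widetilde O(d)$ queries were shown to suffice in \cite{BDDD24}. Xun and Price \cite{XP26} proved that $\widetilde\Omega(\sqrt d)$ are necessary, and two recent samplers attain $\widetilde O(\sqrt d)$ when the scores are accurate enough \cite{CCC26,WZ26}.

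The idea behind the lower bound is simple. The target is a mixture of Gaussians whose centers form a random \emph{codebook} of unknown size, and each noise level is useful for only a few sizes. The proof takes more work. It needs a specially symmetric set of centers, a concentration bound that is uniform in the noise, an oracle with two branches, and different arguments for codebooks that are too small and too large. This leads to our question:
\begin{quote}
\centering
\textit{Can a single estimate show that all codebooks of the wrong size are invisible?}
\end{quote}

\subsection{Our Results}

We show that it can, and obtain a short proof of the main theorem of \cite{XP26}. For a law $\pi$ on $\R^d$ and $\sigma>0$, let $\pi_\sigma:=\pi*\cN(0,\sigma^2I_d)$ and $s_{\pi,\sigma}:=\nabla\log\pi_\sigma$. Vector norms are Euclidean. The model is that of \cite{XP26}.

\begin{definition}[Diffusion Sampling]
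A sampler is a randomized algorithm that adaptively submits pairs $(\sigma,x)\in(0,\infty)\times\R^d$, receives the vectors $\widehat s_\sigma(x)$, and returns a point $\widehat X$. It has no other access to $\pi$. Its error $\TV(\widehat X,\pi)$ is the total variation distance between $\pi$ and the law of $\widehat X$ on the given instance.
\end{definition}

\begin{assumption}[Bounded plus noise]\label{ass:bounded}
The target is $\pi=\nu*\cN(0,\gamma^2I_d)$, where $\nu$ is a probability measure on $[-R,R]^d$ and $0<\gamma<R/2$.
\end{assumption}

\begin{assumption}[$L^p$ accuracy]\label{ass:Lp}
At each level $\sigma>0$, $\ \E_{X\sim\pi_\sigma}\|\widehat s_\sigma(X)-s_{\pi,\sigma}(X)\|^p\le(\eps/\sigma)^p$.
\end{assumption}

\begin{theorem}[Main Theorem of \cite{XP26}]\label{thm:simple}
Let $R,\gamma,p$ be constants and $\eps=d^{-O(1)}$. A sampler whose error is below $0.99$ on all instances obeying Assumptions~\ref{ass:bounded} and~\ref{ass:Lp} makes $\Omega(\sqrt{d/\log d})$ queries in the worst case.
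\end{theorem}

We prove the parameterized version, Theorem~\ref{thm:main}. It counts distinct noise levels, covers every $\eps\in(0,1]$, and keeps both the factor $\log(R/\gamma)$ and the Lipschitz constant of \cite{XP26}. Our dimension threshold depends only on the failure probability. The one result we use without proof, beyond elementary inequalities, is Pr\'ekopa's theorem that marginals of log-concave functions are log-concave.

\paragraph{Other error measures.}
The subexponential and Wasserstein bounds of \cite{XP26} follow from the same proof by changing one threshold each (Appendix~\ref{app:ext}).

\section{Proof Overview}

\subsection{Intuition on Hardness}

As in \cite{XP26}, we draw a codebook $S=(Y_1,\dots,Y_n)$ i.i.d.\ from a prior and keep $n$ secret. Our prior is uniform on the cube. Fix a noise level, and let $\varphi$ be the Gaussian density of the total noise. Let $f_S$ be the smoothed density of the codebook. A score query at $x$ is equivalent to asking for the posterior mean $m_S(x)$ of the center. The adversary would like to report the \emph{null} answer $m_0(x)$, the posterior mean under the prior, which says nothing about $S$.

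\paragraph{The cost of a null answer is a sample mean.}
Errors are weighted by $f_S$, so the relevant quantity at $x$ is
\begin{equation}\label{eq:linear}
 f_S(x)\bigl(m_S(x)-m_0(x)\bigr)
 =\frac1n\sum_{i=1}^n\varphi(x-Y_i)\bigl(Y_i-m_0(x)\bigr).
\end{equation}
Although $m_S$ is a ratio of random sums, \eqref{eq:linear} is an average of i.i.d.\ centered vectors. We spread the error budget over $\R^d$ according to a fixed integrable function $g$, and answer $m_0(x)$ whenever \eqref{eq:linear} fits within the budget at $x$. Such an oracle is accurate for every codebook.

\paragraph{One inequality for both regimes.}
An average can be small because its large terms never occur, or because its terms cancel. The inequality $\E\|\sum_iV_i\|^q\le4n\,\E\|V_1\|^q$ for i.i.d.\ centered vectors expresses the first effect when $q<1$ and the second when $1<q\le2$. With $q=1/r$, it bounds the typical size of \eqref{eq:linear}, in units of the diameter of the cube, by $n^{r-1}g_r(x)$, where
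\begin{equation}\label{eq:gallager}
 g_r(x):=\bigl(\E\,\varphi(x-Y)^{1/r}\bigr)^r,
 \qquad F(r):=\int_{\R^d}g_r(x)\,dx,
\end{equation}
and $Y$ is drawn from the prior. This tells us to spread the budget in proportion to $g_r$. Then $x$ cancels, and every fixed query is uninformative once the single number $n^{r-1}F(r)$ is small.

\paragraph{Log-concavity gives $\sqrt d$.}
We use both $r=1+\lambda$ and $r=1-\lambda$. The product of the two numbers $n^{\pm\lambda}F(1\pm\lambda)$ does not involve $n$, and Pr\'ekopa's theorem bounds it by $e^{3\lambda^2d}$. So one of them is below $e^{-H}$ unless $\log n$ lies in an interval of length $3\lambda d+2H/\lambda$. For $\lambda=\sqrt{H/d}$ this length is $O(\sqrt{dH})$, while $\log n$ ranges over an interval of length $\Theta(d\log(R/\gamma))$.

\subsection{Proof Roadmap}

The full statement is as follows.

\begin{theorem}[{\cite[Theorem~2.1]{XP26}}]\label{thm:main}
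Given $p>0$, $\rho\in(0,1/4)$ and $a\ge1$, there are $c=c(p,\rho,a)>0$ and $d_0=d_0(\rho)$ with the following property. Let $0<\gamma<R/2$, $d\ge d_0$ and $\eps\in(0,1]$, and put
\[
 H:=\log(d/\eps)+\log(R/\gamma),\qquad
 B_d:=\frac{d\log(R/\gamma)}{\sqrt{dH}+H}.
\]
Then there is a law $\mathcal D$ on instances $(\pi,\{\widehat s_\sigma\}_{\sigma>0})$ in $\R^d$ such that:
\begin{enumerate}[label=(\arabic*)]
\item Every instance obeys Assumption~\ref{ass:bounded}.
\item Every instance obeys Assumption~\ref{ass:Lp}.
\item In every instance and for all $\sigma>0$, the maps $s_{\pi,\sigma}$ and $\widehat s_\sigma$ have global Lipschitz constant at most
\[
 \frac1{\gamma^2+\sigma^2}+\frac{5R^2d}{(\gamma^2+\sigma^2)^2}.
\]
\item If a sampler never makes more than $d^a$ queries and never uses more than $cB_d$ distinct values of $\sigma$, then
\[
 \Pr_{\mathcal D}\bigl[\TV(\widehat X,\pi)\ge1-\rho\bigr]\ge1-\rho.
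\]
This includes every sampler limited to $cB_d$ queries in all.
\end{enumerate}
\end{theorem}

Appendices~\ref{app:setup}--\ref{app:finish} contain the whole proof, which has three steps:
\begin{enumerate}[label=(\roman*)]
\item the oracle is accurate and Lipschitz for every codebook (Lemma~\ref{lem:valid});
\item at each level, only $O(\sqrt{dH}+H)$ dyadic sizes $n$ are informative (Proposition~\ref{prop:window});
\item a sampler that sees only null answers misses the target (Appendix~\ref{app:finish}).
\end{enumerate}
This outline is due to \cite{XP26}, as are the codebook of hidden size, the coupling with a null run, and the use of a likelihood test on the output. What changes is how each step is carried out; see Table~\ref{tab:compare}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lp{7.2cm}p{4.4cm}@{}}
\toprule
 & Xun and Price \cite{XP26} & This paper\\
\midrule
Prior & product of discretized circles & uniform on the cube\\
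Oracle & null branch and likelihood-masked branch & one projection\\
Accuracy & symmetry and information concentration & integrate the budget\\
Small codebooks & Markov's inequality for the mask & one moment inequality\\
Large codebooks & truncation, second moments of a ratio, change of measure, information concentration & the same inequality\\
Window width & Gaussian sums on a circle, Bernstein's inequality & Pr\'ekopa's theorem\\
Output test & decoding, Fano's inequality, information concentration & one Gaussian integral\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\section{Related Work}

\subsection{Lower Bounds for Diffusion Sampling}

Several papers build on the construction of \cite{XP26}. Chen and Wang \cite{CW26} determine the query complexity of random empirical measures under several corruption processes. Kou and Wang \cite{KW26} bound the number of parallel rounds. They keep the separate sparse and dense estimates, and derive the dense one from a relative entropy bound at a nearby noise level.

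The closest later proof is that of Wang and Zhang \cite[Section~3.1]{WZ26}. They show that $\Omega(\sqrt{d/\log d})$ distinct levels are needed for fixed $R,\gamma$ and polynomial $L^2$ accuracy. They use sign vectors as codewords, which avoids the circles but gives up the factor $\log(R/\gamma)$. Their argument again concentrates the log-likelihood ratio around the mutual information and compares the codebook size with it. Chen, Chen, Chewi, Lu, Wang and Zhang \cite[Theorem~1.2]{CCC26} bound the total number of queries for targets of bounded second moment. Both papers also prove stronger query bounds for less accurate scores, by splitting the mass among codebooks and cutting off each codeword's likelihood ratio. We do not reprove those trade-offs. Our oracle acts only on the sum \eqref{eq:linear}, so there is no truncation bias to control.

\subsection{Fractional Moments and Log-Concavity}

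Our tools are classical. The quantity $-\log F(r)$ is Gallager's function $E_0(r-1)$, and replacing typical sets by fractional moments is the idea of his proof of the coding theorem \cite{Gal65}. The density $g_r/F(r)$ is the optimal output law in Sibson's information of order $1/r$ \cite{Sib69}. Orders between $1$ and $2$ are known to govern how well a large random codebook approximates an output law \cite{YC19,CG24}. Inequality~\eqref{eq:moment} is a vector form of the inequality of von Bahr and Esseen \cite{vBE65}.

Fradelizi, Madiman and Wang \cite{FMW16} combined perspective functions with Pr\'ekopa's theorem to sharpen the concentration of information for log-concave densities \cite{BM11}. Lemma~\ref{lem:prekopa} adapts their device by letting the noise variance vary with the exponent. Our contribution is the oracle that makes these tools apply directly to score queries.

\section{Applicability to Other Priors}

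Steps (i) and (ii) use neither symmetry nor independence of the coordinates. They hold, with the same constants, when the codewords are drawn from any log-concave density on the cube. Narrow informative windows are therefore common to all such random codebooks. The uniform prior enters only in Lemma~\ref{lem:test}, which determines how many sizes the adversary can choose from.

\section{Conclusion}

The lower bound of Xun and Price reduces to a moment bound for the average \eqref{eq:linear} and a convexity bound for Gallager's function. Two questions remain.
\begin{enumerate}
\item \textbf{Coarser Scores.} Can a projection oracle also give the accuracy trade-offs of \cite{CCC26,WZ26}? Our estimates lose polynomial factors in the accuracy, which is harmless here but would matter there.
\item \textbf{Exact Scores.} Our proof relies on the freedom to perturb the score. It leaves open the question from \cite{XP26} of a lower bound when the scores are promised to be exact.
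\end{enumerate}

\appendix

\section{Setup}
\label{app:setup}

By Jensen's inequality, $L^2$ accuracy implies $L^p$ accuracy for $p<2$, so assume $p\ge2$. Assume also $d\ge2$. Let $K:=[-R,R]^d$, let $D:=2R\sqrt d$ be its diameter, and let $Y\sim\Unif(K)$. Set
\[
 \eta:=e^{-pH}=\Bigl(\frac{\eps\gamma}{Rd}\Bigr)^p,\qquad
 \lambda:=\min\Bigl\{\frac12,\sqrt{\frac Hd}\Bigr\},\qquad
 \delta:=\frac{\rho^2}{32d^a}.
\]

A query at level $\sigma$ has total variance $\tau^2:=\gamma^2+\sigma^2$. Let $\varphi$ be the density of $\cN(0,\tau^2I_d)$; we usually suppress the dependence on $\tau$. For a probability measure $\nu$ on $K$, define
\[
 f_\nu(x):=\int\varphi(x-y)\,\nu(dy),\qquad
 m_\nu(x):=\frac1{f_\nu(x)}\int y\,\varphi(x-y)\,\nu(dy)\in K.
\]
Differentiating under the integral gives Tweedie's formula \cite{Efr11}. It also shows that $\tau^2\nabla m_\nu(x)$ is the covariance matrix of the law $\varphi(x-y)\nu(dy)/f_\nu(x)$. That law lives on $K$, so the covariance has operator norm at most $R^2d$. Thus
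\begin{equation}\label{eq:tweedie}
 \nabla\log f_\nu(x)=\frac{m_\nu(x)-x}{\tau^2},\qquad
 \Lip(m_\nu)\le\frac{R^2d}{\tau^2}.
\end{equation}

\section{The targets and the projection oracle}
\label{app:oracle}

For $S=(Y_1,\dots,Y_n)\in K^n$, let $\nu_S$ be the empirical measure of $S$. The target is $\pi^S:=\nu_S*\cN(0,\gamma^2I_d)$. Write $f_S,m_S$ for $f_{\nu_S},m_{\nu_S}$, so that $f_S$ is the density of $(\pi^S)_\sigma$. Write $m_0$ for $m_{\Unif(K)}$, and call $s^0_\sigma(x):=(m_0(x)-x)/\tau^2$ the null score.

With $g_r$ and $F(r)$ as in \eqref{eq:gallager}, define the budget and the tolerance
\[
 g:=\frac{g_{1-\lambda}}{F(1-\lambda)}+\frac{g_{1+\lambda}}{F(1+\lambda)},
 \qquad
 t(x):=D\min\Biggl\{1,\sqrt{\frac{\eta\,g(x)}{f_S(x)}}\Biggr\}.
\]
Here $0<F(r)<\infty$ because $0<g_r(x)\le\max_{y\in K}\varphi(x-y)$, and $\int g=2$. Let $P_t$ denote Euclidean projection onto the closed ball of radius $t$ about the origin. The oracle reports the point nearest to $m_0(x)$ within distance $t(x)$ of the truth:
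\begin{equation}\label{eq:oracle}
 \widehat m(x):=m_S(x)+P_{t(x)}\bigl(m_0(x)-m_S(x)\bigr),
 \qquad
 \widehat s^S_\sigma(x):=\frac{\widehat m(x)-x}{\tau^2}.
\end{equation}

\begin{lemma}[Every instance is admissible]\label{lem:valid}
For every $n\ge1$ and $S\in K^n$, the pair $(\pi^S,\{\widehat s^S_\sigma\})$ satisfies items (1)--(3) of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Item (1) holds by definition. The score error at $x$ is at most $t(x)/\tau^2$, and $(t/D)^p\le(t/D)^2\le\eta g/f_S$. Since $\tau^2\ge2\gamma\sigma$,
\[
 \int\Bigl(\frac t{\tau^2}\Bigr)^pf_S
 \le2\eta\Bigl(\frac D{\tau^2}\Bigr)^p
 \le2\Bigl(\frac{\eps\gamma}{Rd}\cdot\frac{R\sqrt d}{\gamma\sigma}\Bigr)^p
 \le\Bigl(\frac\eps\sigma\Bigr)^p.
\]
This is item (2).

For item (3), differentiating \eqref{eq:gallager} gives
\begin{equation}\label{eq:grad}
 x+\tau^2\nabla\log g_r(x)
 =\frac{\E[Y\varphi(x-Y)^{1/r}]}{\E[\varphi(x-Y)^{1/r}]}\in K.
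\end{equation}
At each point, $\nabla\log g$ is a convex combination of $\nabla\log g_{1-\lambda}$ and $\nabla\log g_{1+\lambda}$, so $x+\tau^2\nabla\log g(x)\in K$ as well. By \eqref{eq:tweedie}, $\log(\eta g/f_S)$ is therefore $D/\tau^2$-Lipschitz. The map $u\mapsto\min\{1,e^{u/2}\}$ is $\frac12$-Lipschitz, so $\Lip(t)\le D^2/(2\tau^2)=2R^2d/\tau^2$. Since $\|P_t(v)-P_{t'}(v')\|\le\|v-v'\|+|t-t'|$,
\[
 \Lip(\widehat m)\le\Lip(m_S)+\Lip(m_0-m_S)+\Lip(t)\le(1+2+2)\frac{R^2d}{\tau^2}.
\]
By \eqref{eq:tweedie} and \eqref{eq:oracle}, both the true score and the oracle have Lipschitz constant at most $\tau^{-2}+5R^2d\,\tau^{-4}$.
\end{proof}

\section{Few codebook sizes are informative}
\label{app:window}

In this section $\sigma$ is fixed, and $S$ consists of $n$ independent uniform points of $K$.

\begin{lemma}[A fixed query]\label{lem:query}
For every $n\ge1$, $x\in\R^d$ and $r\in\{1-\lambda,1+\lambda\}$,
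\[
 \Pr_S\bigl[\widehat s^S_\sigma(x)\ne s^0_\sigma(x)\bigr]
 \le4\Bigl(\frac{n^{r-1}F(r)}\eta\Bigr)^{1/r}.
\]
\end{lemma}

\begin{proof}
Let $\Delta:=\|m_S(x)-m_0(x)\|/D\in[0,1]$. A non-null answer means $\Delta>t(x)/D$, which forces $\Delta\ge\Delta^2>\eta g(x)/f_S(x)$. Put $V_i:=\varphi(x-Y_i)(Y_i-m_0(x))/D$. By \eqref{eq:linear}, a non-null answer implies
\begin{equation}\label{eq:event}
 \Bigl\|\sum_iV_i\Bigr\|=nf_S(x)\Delta>\frac{n\eta\,g_r(x)}{F(r)}.
\end{equation}
The $V_i$ are i.i.d., and they are centered by the definition of $m_0$. With $q:=1/r\in(0,2]$, they satisfy $\E\|V_1\|^q\le\E\,\varphi(x-Y)^q=g_r(x)^q$. We claim that
\begin{equation}\label{eq:moment}
 \E\Bigl\|\sum_iV_i\Bigr\|^q\le4n\,\E\|V_1\|^q.
\end{equation}
For $q\le1$ this follows from subadditivity of $u\mapsto u^q$. For $1<q\le2$, take independent copies $V_i'$ and independent uniform signs $\xi_i$. Then
\[
 \E\Bigl\|\sum_iV_i\Bigr\|^q
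 \le\E\Bigl\|\sum_i\xi_i(V_i-V_i')\Bigr\|^q
 \le\E\Bigl(\sum_i\|V_i-V_i'\|^2\Bigr)^{q/2}
 \le2^qn\,\E\|V_1\|^q.
\]
The first step is Jensen's inequality over the $V_i'$ together with the symmetry of $V_i-V_i'$. The second is Jensen's inequality over the signs. The third uses subadditivity of $u\mapsto u^{q/2}$ and the triangle inequality in $L^q$.

By \eqref{eq:moment} and Markov's inequality, \eqref{eq:event} has probability at most $4n^{1-q}(F(r)/\eta)^q$. This is the stated bound.
\end{proof}

We next use two standard facts about convexity.
\begin{itemize}
\item \emph{Pr\'ekopa's theorem} \cite[Theorem~6]{Pre73}. If $h:\R^k\times\R^l\to[0,\infty)$ is log-concave and $\int h(u,z)\,dz$ is finite for every $u$, then this integral is a log-concave function of $u$. A function defined on a convex subset is extended by zero.
\item \emph{Perspectives.} If $U$ is convex, then $(z,r)\mapsto rU(z/r)$ is jointly convex for $r>0$ and $z/r$ in the domain of $U$.
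\end{itemize}

\begin{lemma}[The two exponents]\label{lem:prekopa}
At every noise level, $F(1-\lambda)F(1+\lambda)\le e^{3\lambda^2d}$.
\end{lemma}

\begin{proof}
The function $\|x-y\|^2/v$ is a perspective, so it is jointly convex in $(x,y,v)$ for $v>0$. Since $Y$ has a log-concave density, Pr\'ekopa's theorem shows that
\[
 G(x,v):=\E\exp\Bigl(-\frac{\|x-Y\|^2}{2\tau^2v}\Bigr)
\]
is log-concave on $\R^d\times(0,\infty)$. Taking the perspective of $-\log G$ shows that $G(x/r,v/r)^r$ is log-concave in $(x,v,r)$. It has Gaussian decay in $x$, so by Pr\'ekopa's theorem again,
\[
 \Psi(v,r):=\varphi(0)\int G(x/r,v/r)^r\,dx
\]
is log-concave on $(0,\infty)^2$. Since $g_r(x)=\varphi(0)G(x,r)^r$, rescaling $x$ gives $\Psi(r^2,r)=r^dF(r)$. A Gaussian integral gives $\Psi(v,1)=v^{d/2}$. The two points $(r^2,r)$ with $r=1\pm\lambda$ have midpoint $(1+\lambda^2,1)$. Hence
\[
 (1-\lambda^2)^dF(1-\lambda)F(1+\lambda)\le\Psi(1+\lambda^2,1)^2=(1+\lambda^2)^d.
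\]
Finally, $(1+\lambda^2)/(1-\lambda^2)\le1+3\lambda^2\le e^{3\lambda^2}$ because $\lambda\le1/2$.
\end{proof}

\begin{proposition}[The window]\label{prop:window}
There is $C=C(p,\rho,a)\ge1$ such that each $\sigma>0$ has a set $\mathcal W_\sigma$ of at most $C(\sqrt{dH}+H)$ integers with the following property. If $j\ge0$ is an integer outside $\mathcal W_\sigma$ and $n=2^j$, then for every $x\in\R^d$,
\[
 \Pr_S\bigl[\widehat s^S_\sigma(x)\ne s^0_\sigma(x)\bigr]\le4\delta.
\]
\end{proposition}

\begin{proof}
Let $\theta:=\eta\delta^2$, and let $\mathcal W_\sigma$ consist of the integers $j$ with
\[
 \frac\theta{F(1+\lambda)}<2^{\lambda j}<\frac{F(1-\lambda)}\theta.
\]
If $j\notin\mathcal W_\sigma$, then $n^{r-1}F(r)\le\theta$ for one of $r=1\pm\lambda$. Lemma~\ref{lem:query} then bounds the probability by $4\delta^{2/r}\le4\delta$. By Lemma~\ref{lem:prekopa},
\[
 |\mathcal W_\sigma|\le1+\frac{3\lambda^2d+2\log(1/\theta)}{\lambda\log2}.
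\]
Since $H\ge\max\{1,\log d\}$, we have $\log(1/\theta)\le\bigl(p+2a+2\log(32/\rho^2)\bigr)H$. The size bound follows from $\lambda d\le\sqrt{dH}$ and $H/\lambda=\max\{2H,\sqrt{dH}\}$.
\end{proof}

\section{From null answers to the sampling lower bound}
\label{app:finish}

Put $\kappa:=R/\gamma>2$, $\beta:=1+\kappa^2/12>4/3$ and $M:=\frac d4\log_2\beta$. Since $\beta^3\ge1+\kappa^2/4\ge\kappa$,
\begin{equation}\label{eq:range}
 M\ge\frac d{12}\log(R/\gamma).
\end{equation}
Draw $J$ uniformly from $\{0,1,\dots,\lfloor M\rfloor\}$, and then draw a codebook $S$ of $2^J$ independent uniform points of $K$. The law of $(\pi^S,\{\widehat s^S_\sigma\})$ is our $\mathcal D$.

\begin{lemma}[A test set]\label{lem:test}
There are sets $A_S\subseteq\R^d$ with $\pi^S(A_S)\ge1-\rho/2$ for every $S$, such that for $d\ge d_0(\rho)$ and every $x\in\R^d$,
\[
 \Pr_{J,S}[x\in A_S]\le\rho^2/8.
\]
\end{lemma}

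\begin{proof}
Take $\tau=\gamma$, so that $f_S$ is the density of $\pi^S$, and set
\[
 A_S:=\Bigl\{x:f_S(x)>\frac\rho2\cdot\frac{g_2(x)}{F(2)}\Bigr\}.
\]
Integrating $f_S$ over the complement gives at most $\rho/2$. Conditionally on $n=2^J$, subadditivity of the square root gives $\E\sqrt{f_S(x)}\le\sqrt{n\,g_2(x)}$. By Markov's inequality,
\begin{equation}\label{eq:hit}
 \Pr[x\in A_S\mid J]\le\sqrt{2nF(2)/\rho}.
\end{equation}

If $Y'$ is an independent copy of $Y$, then
\[
 F(2)=\E\int\sqrt{\varphi(x-Y)\varphi(x-Y')}\,dx=\E\,e^{-\|Y-Y'\|^2/(8\gamma^2)}.
\]
This factors over the coordinates. Among intervals of a given length, the centered one has the most Gaussian mass, so replacing $Y'$ by $0$ can only increase each factor. Therefore
\[
 F(2)^{1/d}\le\int_0^1e^{-\kappa^2u^2/8}\,du
 \le\int_0^1\Bigl(1+\frac{\kappa^2u^2}{12}\Bigr)^{-3/2}du=\beta^{-1/2}.
\]
Since $n\le\beta^{d/4}$, the right side of \eqref{eq:hit} is at most $\sqrt{2/\rho}\,\beta^{-d/8}\le\sqrt{2/\rho}\,(3/4)^{d/8}$. This is at most $\rho^2/8$ once $d\ge d_0(\rho)$.
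\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:valid} gives items (1)--(3). For item (4), let $c:=\rho^2/(48C)$. Fix the sampler's internal randomness and run it against the null scores $s^0_\sigma$. This produces at most $d^a$ queries $(\sigma_k,x_k)$, at no more than $cB_d$ levels, and an output $x_{\rm out}$. None of these depends on $(J,S)$.

If $\widehat s^S_{\sigma_k}(x_k)=s^0_{\sigma_k}(x_k)$ for all $k$, then by induction on $k$ the run on the instance $S$ is identical and also returns $x_{\rm out}$. So $\widehat X\in A_S$ requires one of three events.
\begin{itemize}
\item $J$ lies in some $\mathcal W_{\sigma_k}$. By Proposition~\ref{prop:window} and \eqref{eq:range}, this has probability at most $cB_d\cdot C(\sqrt{dH}+H)/M\le12cC=\rho^2/4$.
\item $J$ lies in no $\mathcal W_{\sigma_k}$, but some $(\sigma_k,x_k)$ has a non-null answer. Conditioning on $J$ and applying Proposition~\ref{prop:window} bounds this probability by $4\delta d^a=\rho^2/8$.
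\item $x_{\rm out}\in A_S$. By Lemma~\ref{lem:test}, this has probability at most $\rho^2/8$.
\end{itemize}
Averaging over the internal randomness gives $\Pr[\widehat X\in A_S]\le\rho^2/2$. By Markov's inequality, $\Pr[\widehat X\in A_S\mid S]\le\rho/2$ with probability at least $1-\rho$ over $S$. For these codebooks,
\[
 \TV(\widehat X,\pi^S)\ge\pi^S(A_S)-\Pr[\widehat X\in A_S\mid S]\ge1-\rho.
\]
Finally, $H\ge\log(R/\gamma)$ gives $cB_d\le d\le d^a$, so a sampler limited to $cB_d$ queries meets both budgets.
\end{proof}

\paragraph{Derivation of Theorem~\ref{thm:simple}.}
For constant $R,\gamma$ and $\eps=d^{-O(1)}$ we have $H=O(\log d)$, and hence $B_d=\Omega(\sqrt{d/\log d})$. Apply Theorem~\ref{thm:main} with $\rho=0.01$ and $a=1$.

\section{Subexponential errors and Wasserstein distance}
\label{app:ext}

This section is not needed for Theorem~\ref{thm:main}. It recovers two further results of \cite{XP26}.

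\paragraph{Subexponential errors.}
Run the construction with $H:=R\sqrt d/(\gamma\eps)$ and $\eta:=\frac12e^{-2H}$. Let $X\sim f_S$, and let $\mathcal E$ be the norm of the score error at $X$. As in Lemma~\ref{lem:valid}, $\sigma\mathcal E/\eps\le Ht(X)/D$ and $\E[t(X)/D]\le\sqrt{2\eta}=e^{-H}$. Since $e^{Hu}\le1+ue^H$ for $u\in[0,1]$, we get $\E e^{\sigma\mathcal E/\eps}\le2$, and so
\[
 \Pr[\mathcal E\ge z]\le2e^{-z\sigma/\eps}\qquad(z\ge0).
\]
The rest of the proof needs only $\log(1/\eta)=O(H)$ and $H\ge\max\{1,\log d,\log\kappa\}$, both of which still hold. Thus Theorem~\ref{thm:main} holds with this tail bound as item (2) and with the new $H$ in $B_d$. For constant $R,\gamma,\eps$ the bound is $\Omega(d^{1/4})$.

\paragraph{Wasserstein distance.}
At $\tau=\gamma$, the function $\log(f_S/g_2)$ is $D/\gamma^2$-Lipschitz by \eqref{eq:tweedie} and \eqref{eq:grad}. Let $A_S^+$ be the set of points at distance less than $b:=\gamma^2d\log\beta/(8D)$ from $A_S$. These points satisfy the inequality defining $A_S$ with its threshold divided by $\beta^{d/8}$. The proof of Lemma~\ref{lem:test} then gives $\Pr[x\in A_S^+]\le\sqrt{2/\rho}\,\beta^{-d/16}\le\rho^2/8$, after enlarging $d_0(\rho)$.

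As in the proof of Theorem~\ref{thm:main}, with probability at least $1-\rho$ over $S$, a sampler obeying the budgets in item (4) has $\Pr[\widehat X\in A_S^+\mid S]\le\rho/2$. In any coupling of $\widehat X$ with $\pi^S$, the two points are then at distance at least $b$ with probability at least $1-\rho$. Hence, for every $q\ge1$,
\[
 W_q(\widehat X,\pi^S)\ge W_1(\widehat X,\pi^S)\ge(1-\rho)b\ge\frac{\gamma^2\log(R/\gamma)}{64R}\sqrt d.
\]

\end{document}
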